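# Shared Records Can Reverse a Prior Shift: Limits of Kernel Estimation for Positive Unlabeled Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mielniczuk, Rejchel and Teisseyre proposed TCPU, a kernel estimator of a shifted class prior for positive unlabeled data. Their error bounds hold even when the positive and the unlabeled source samples are dependent. We determine how far these bounds can be improved in that generality. Suppose that each sample has size $N$, the classes are $\gamma$-separated, the effective dimension is $k$, and an unidentified fraction $\rho$ of the source records may be shared. We show that the minimax error has order
$$\min\Big\{1,\ \frac1{\gamma\sqrt N}+\frac{\sqrt k+\rho k}{N\gamma^2}\Big\},$$
and that TCPU attains it when $\rho$ has constant order. The lower bound comes from an example in which a vanishing fraction of shared records makes a rise in prevalence indistinguishable from a fall. We find the critical overlap with its exact constant. For categorical features, the sample size needed to tell a rise from a fall grows as $k^{1/2}$ for independent samples, as $k^{2/3}$ when records are shared at random, and as $k$ when sharing may depend on the features.

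## 1 INTRODUCTION

In positive unlabeled (PU) learning, one sample is drawn from the positive class and another from the whole population (Elkan and Noto, 2008; Bekker and Davis, 2020). A disease registry and a health survey form a typical pair. If a second survey is carried out later, one would like to know how the prevalence has changed. This is the problem of estimating a shifted class prior.

Mielniczuk, Rejchel and Teisseyre (2025), henceforth MRT, solve it by matching kernel embeddings of the three samples. Their estimator TCPU is explicit and needs no classifier. They bound its error by a multiple of $\sqrt{M/N}/D$, where $M$ bounds the kernel and $D$ is the distance between the embeddings of the two source distributions.

Their proof controls each sample separately, so it never uses independence *between* samples. This matters in practice. A registered patient may also take part in the survey, and after anonymisation the two records cannot be linked. MRT note that the labeled and unlabeled samples in their own experiments can overlap.

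Our main contribution is to find the limits of estimation in this setting.

1. We prove a sharper bound for TCPU and a matching lower bound for all estimators. When the overlap is unrestricted, estimating the prior takes as many observations as learning the class densities.
2. Far fewer observations suffice to reduce the target prior to two candidates, one above the source prior and one below it. We find the exact overlap at which choosing between them becomes impossible.
3. The obstruction persists when records are shared completely at random. In that case triple coincidences partly overcome it, and the optimal sample size has the intermediate exponent $2/3$.

## 2 LABEL SHIFT FOR PU LEARNING WITH SHARED RECORDS

Let $P_+$ and $P_-$ be the class distributions, and let
$$P=\pi P_++(1-\pi)P_-,\qquad P'=\pi'P_++(1-\pi')P_-$$
be the source and target distributions. As in the theory of MRT, $\pi\in(0,1)$ is known. The unknown parameter is $\pi'\in[0,1]$.

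The source data are $N\ge2$ independent pairs $(X_a^+,X_a)$ whose law $\Gamma$ has marginals $P_+$ and $P$. The target data are $N$ further independent observations from $P'$. The pairing is hidden: we observe only the empirical distributions $\hat P_+,\hat P,\hat P'$. Each sample on its own is therefore exactly i.i.d. The **overlap** is the total variation distance
$$\operatorname{ov}(\Gamma)=d_{TV}(\Gamma,P_+\otimes P).$$

The basic example is *copying*. Let $Q$ be a distribution with $rQ\le\pi P_+$. With probability $r$, both coordinates equal one draw from $Q$. Otherwise they are drawn independently from $(P_+-rQ)/(1-r)$ and $(P-rQ)/(1-r)$. We denote this law by $\Gamma_{r,Q}$; its overlap is at most $2r$. Copying is **random** if $Q=P_+$, and **selective** if $Q$ is unrestricted. The value of $r$ is unknown.

We consider two classes of pairs $(P_+,P_-)$.

* The class $\mathcal C(k,\gamma)$ consists of probability vectors $p_\pm$ on $\{1,\dots,k\}$, $k\ge2$, with entries at most $2/k$ and $k\|p_+-p_-\|^2\ge\gamma^2$ in the Euclidean norm. Here we use the kernel $K(x,y)=\mathbb 1\{x=y\}$. After one-hot coding, every Gaussian kernel gives the same estimators.
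* The class $\mathcal S(\gamma)$ consists of densities $f_\pm$ on $\mathbb R^d$ with $\|f_\pm\|_\infty\le B$, Sobolev norms $\|f_\pm\|_{H^\beta}\le B$, and $\|f_+-f_-\|_2\ge\gamma$. Here we use the Gaussian kernel $\exp(-\|x-y\|^2/h^2)$ with $h=(\gamma/(3B))^{1/\beta}$, and we put $k=\gamma^{-d/\beta}$.

Constants $c,C>0$ may depend on $\pi,d,\beta,B$ and may change between lines.

## 3 CLASS PRIOR ESTIMATION FROM OVERLAPPING SAMPLES

### 3.1 TCPU and a pair of mirror shifts

Let $K$ be a kernel with feature map $\phi$, Hilbert space $\mathcal H$ and $M=\sup_xK(x,x)<\infty$. Let $\mu_1,\mu_2,\mu_3$ be the mean embeddings of $P_+,P,P'$, and let $\hat\mu_i$ be their empirical versions. With $w=(-1,1,0)^T$ and $w'=(-1,0,1)^T$, TCPU is
$$\hat\pi'=1-(1-\pi)\frac{w^TGw'}{w^TGw},\qquad G_{ij}=\langle\hat\mu_i,\hat\mu_j\rangle. \tag{1}$$
Let $\tilde G$ be obtained by replacing each $G_{ii}$ with the average of $K$ over pairs of distinct observations from sample $i$. Using $\tilde G$ in (1) gives the *diagonal-free* estimator $\tilde\pi'$. Both estimators are clipped to $[0,1]$ and set to $\pi$ if the denominator is not positive.

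For $\pi'<1$ put
$$t=\frac{\pi'-\pi}{1-\pi'},\qquad \ell=\|\mu_1-\mu_3\|.$$
Then $\pi'=(\pi+t)/(1+t)$, and the prevalence has risen exactly when $t>0$. Define
$$A=\tilde G_{11}-2\tilde G_{13}+\tilde G_{33},\quad A'=\tilde G_{22}-2\tilde G_{23}+\tilde G_{33},\quad H=\tilde G_{12}-\tilde G_{13}-\tilde G_{23}+\tilde G_{33}.$$

**Lemma 1.** *With $b=N^{-1}\int K\,d(\Gamma-P_+\otimes P)$, we have*
$$\mathbb EA=\ell^2,\qquad \mathbb EA'=t^2\ell^2,\qquad \mathbb EH=-t\ell^2+b.$$

*Proof.* The mixture formulas give $P-P'=-t(P_+-P')$. All entries of $\tilde G$ are unbiased except $\tilde G_{12}=\tilde G_{21}$, in which $N$ of the $N^2$ terms involve a pair with law $\Gamma$. ∎

**Remark 1.** If $b=2t\ell^2$, a rise with parameter $t$ gives the same three expectations as a fall with parameter $-t$ and no overlap. The next lemma extends this agreement to the whole distribution of the data.

Let $u$ be the uniform vector on $\{1,\dots,k\}$ and let $\kappa=(1-\pi)/16$. Fix a smooth function $\theta:\mathbb R\to[0,1]$ that equals $1$ on $[-\kappa,\kappa]$ and vanishes outside $[-2\kappa,2\kappa]$. For independent standard normal $g_1,\dots,g_k$ with average $\bar g$, put
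$$v_j=\frac\omega k(g_j-\bar g),\qquad \chi(v)=\prod_j\theta(kv_j).$$
Let $\Pi$ be the law of $v$, reweighted by $\chi$ and normalised. For $0<t\le\pi/2$, the **mirror shifts** are
$$p_+=u+v,\qquad p_-=u-\frac{\pi\pm t}{1-\pi}\,v,\qquad \pi'=\frac{\pi\pm t}{1\pm t}. \tag{2}$$
The upper sign is a rise and the lower sign is a fall. All entries of $p_\pm$ lie in $[0,2/k]$, and substitution gives $p=u\mp tv$ and $p'=u$.

Let $\mathbb P_\downarrow$ be the law of the data under the fall with independent samples, averaged over $v\sim\Pi$. Define $\mathbb P_\uparrow^{\rm ind}$, $\mathbb P_\uparrow^{\rm ran}$ and $\mathbb P_\uparrow^{\rm sel}$ in the same way for the rise, with $\Gamma$ equal to $p_+\otimes p$, $\Gamma_{r,p_+}$ and $\Gamma_{r,u}$, respectively.

**Lemma 2.** *Let $0<\omega\le1$, and suppose that $r=2tN\omega^2/k$ is at most $\pi/4$. Put $\zeta=k^3e^{-\kappa^2/(2\omega^2)}$. Then*
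$$\begin{aligned}
\text{(a)}\quad& d_{TV}(\mathbb P_\downarrow,\mathbb P_\uparrow^{\rm ind})\le C(r\sqrt k+\zeta),\\
\text{(b)}\quad& d_{TV}(\mathbb P_\downarrow,\mathbb P_\uparrow^{\rm ran})\le C(r\omega^2\sqrt N+\zeta),\\
\text{(c)}\quad& d_{TV}(\mathbb P_\downarrow,\mathbb P_\uparrow^{\rm sel})\le C(r\omega^2+\zeta).
\end{aligned}$$

Since $p'=u$ throughout, even exact knowledge of the target distribution does not help to separate the two shifts. The proofs of Lemma 2 and of the theorems below are in the supplement.

### 3.2 Non-asymptotic error bounds and their optimality

Let $D=\|\mu_1-\mu_2\|>0$. Let $\sigma^2$ be the supremum of $\operatorname{Var}f(X)$ over $\|f\|_{\mathcal H}\le1$ and over $X\sim P_+,P,P'$. Note that $\sigma^2\le M$.

**Theorem 1.** *(i) For every $\Gamma$,*
$$\mathbb E|\hat\pi'-\pi'|\le\frac{12\sigma}{D\sqrt N}+\frac{16M}{ND^2}.$$
*(ii) If $\operatorname{ov}(\Gamma)\le\rho$, then*
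$$\mathbb E|\tilde\pi'-\pi'|\le\frac{12\sigma}{D\sqrt N}+\frac{64(\sigma\sqrt M+\rho M)}{ND^2}.$$

**Theorem 2.** *Consider $\mathcal C(k,\gamma)$ with $\gamma^2\log k\le c$, or $\mathcal S(\gamma)$ with $\gamma\le c$. For all $N\ge2$ and $\rho\in[0,1]$,*
$$\inf_T\ \sup\ \mathbb E|T-\pi'|\ \asymp\ \min\Big\{1,\ \frac1{\gamma\sqrt N}+\frac{\sqrt k+\rho k}{N\gamma^2}\Big\}. \tag{3}$$
*The infimum is over all estimators. The supremum is over the class, over $\pi'\in[0,1]$, and over $\Gamma$ with $\operatorname{ov}(\Gamma)\le\rho$. The estimator $\tilde\pi'$ attains (3) without knowing $\rho$, and TCPU attains it when $\rho$ is bounded away from zero.*

On these classes the bound of MRT has order $\sqrt{k/(N\gamma^2)}$. For $k\le N\gamma^2\le k^2$, Theorem 1(i) replaces it by its square. Theorem 2 shows that no estimator does better in the generality of their proof. In particular, their sample size condition $N\gtrsim M/D^2$ is necessary on these classes.

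For smooth densities, a fixed small error requires $N\asymp\gamma^{-2-d/(2\beta)}$ with independent samples and $N\asymp\gamma^{-2-d/\beta}$ with unrestricted overlap. The latter is the classical sample size for estimating a density to accuracy $\gamma$. Thus overlap removes the saving in observations that direct estimation of the prior otherwise offers.

### 3.3 The direction of the shift

In this subsection we use $\mathcal C(k,\gamma)$ with $k\to\infty$ and $\gamma^2\log k\to0$. We fix $0<\varepsilon\le\pi/2$ and consider shifts with $\varepsilon\le|t|\le1/\varepsilon$.

The direction is *recoverable* over a family of models if some rule finds the sign of $\pi'-\pi$ with maximal error probability tending to zero. It is *hidden* if every rule has maximal error probability at least $1/2-o(1)$. To each model we attach the critical overlap
$$\rho_*=2N\,\|p'-p_+\|\,\|p'-p\|=2N|t|\ell^2 .$$

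**Theorem 3.** *Suppose that $N\gamma^2/\sqrt k\to\infty$, and fix $\delta\in(0,1)$.*

*(i) Let $\hat t=|A'/A|^{1/2}$. Whatever $\Gamma$ is, the distance from $\pi'$ to the nearer of the two numbers $(\pi\pm\hat t)/(1\pm\hat t)$ tends to zero in probability.*

*(ii) The direction is recoverable over the models with $\operatorname{ov}(\Gamma)\le(1-\delta)\rho_*$.*

*(iii) If also $N\gamma^2/k\to0$, the direction is hidden over the models with $\operatorname{ov}(\Gamma)\le(1+\delta)\rho_*$.*

The next result leaves the amount of overlap unrestricted and varies its mechanism.

**Theorem 4.** *Suppose that $\gamma\ge k^{-1/8}$. For each family below, the direction is recoverable if $N/N_*\to\infty$ and hidden if $N/N_*\to0$.*

| Source samples | $N_*$ |
|---|---|
| independent | $k^{1/2}\gamma^{-2}$ |
| random copying | $k^{2/3}\gamma^{-8/3}$ |
| selective copying, or arbitrary $\Gamma$ | $k\gamma^{-2}$ |

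The last two rows differ for the following reason. Random copying produces more shared records in categories where $p_+$ is large, and this leaves a trace in the numbers of triple coincidences. Selective copying can spread the shared records evenly and erase that trace.

## 4 RELATED WORK

### 4.1 Prior estimation from independent samples

Kernel matching with fully labeled source data was analysed by Iyer et al. (2014). Vaz et al. (2019) proved a parametric lower bound for quantification. Nakajima and Sugiyama (2023) treated prior shift for PU data through density ratios.

The closest results are those of Gerber and Polyanskiy (2022) and Gerber et al. (2023) on likelihood-free testing. They show that, with independent samples, one can test which distribution generated a sample, or test a mixture weight, without learning the distributions. For equal sample sizes, the bounds of Gerber et al. have the form (3) with $\rho=0$. We claim no novelty for that case or for the first row of Theorem 4.

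Removing diagonal terms is standard (Gretton et al., 2012), and our bandwidth follows Li and Yuan (2024). The exponent $2/3$ also occurs in closeness testing (Chan et al., 2014). There it is caused by heavy categories, which $\mathcal C(k,\gamma)$ excludes.

### 4.2 Overlapping samples

In genetics, shared participants are known to bias estimates of covariance between studies (Bulik-Sullivan et al., 2015; Burgess et al., 2016). Lemma 1 is an analogue of that calculation.

Random perturbations of a uniform distribution go back to Ingster (1987). The idea behind Lemma 2(c) is also classical: formally mixing a Poisson law over a Gaussian mean produces single points and pairs (Kemp and Kemp, 1966; see also Milne and Westcott, 1972). We prove a quantitative two-sample version for fixed sample sizes. We know of no earlier minimax result for prior estimation under overlap.

## 5 AN EXAMPLE

Take $\pi=0.2$ and $t=0.1$. The mirror shifts are a rise to $3/11\approx0.27$ and a fall to $1/9\approx0.11$. Let $\gamma=1/\log k$, $\omega=20\gamma$ and $N=\lfloor k^{0.6}\rfloor$.

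With independent samples, $\tilde\pi'$ is uniformly consistent by Theorem 1. Now let the prevalence rise, and let a random fraction $r\asymp k^{-0.4}/\log^2k$ of the positives also appear in the unlabeled sample, with $r$ as in Lemma 2. By Lemma 2(b), *every* estimator that is uniformly consistent for independent samples converges to $1/9$ under $\mathbb P_\uparrow^{\rm ran}$, although the true prior is $3/11$.

The shared records cannot be found by inspection, since they account for only a fraction $O(\gamma^2)$ of the ties between the samples. For continuous features exact copies could be found. The lower bound for $\mathcal S(\gamma)$ therefore uses two separate noisy measurements of each shared individual.

## 6 CONCLUSIONS AND FUTURE WORK

With a suitable bandwidth, TCPU is rate optimal when nothing is assumed about the dependence between the source samples. Any further improvement requires an assumption on the amount or the mechanism of overlap. For shifts of fixed size, overlap removes only the information about the direction.

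Our results assume a known source prior and equal sample sizes. The categorical lower bounds need $\gamma^2\log k$ to be small, a condition that holds automatically for the smooth classes when $\gamma$ is small. It would be of interest to remove it, and to find the full estimation rate under random copying.

# Supplementary Materials

## A Proofs

### A.1 Proof of Theorem 1

Let $\bar\phi_{ia}$ be the feature vector of observation $a$ in sample $i$, minus $\mu_i$. Put $\xi_i=N^{-1}\sum_a\bar\phi_{ia}$. The entries of both $G$ and $\tilde G$ have the form
$$\langle\mu_i,\mu_j\rangle+\langle\mu_i,\xi_j\rangle+\langle\xi_i,\mu_j\rangle+R_{ij}. \tag{4}$$
Here $R_{ij}=\langle\xi_i,\xi_j\rangle$, except on the diagonal of $\tilde G$, where $R_{ii}$ is the average of $\langle\bar\phi_{ia},\bar\phi_{ia'}\rangle$ over $a\ne a'$. For $f\in\mathcal H$ we have
$$\mathbb E\langle f,\xi_i\rangle^2\le\sigma^2\|f\|^2/N. \tag{5}$$

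Write $G$ for either matrix, and put $\bar R=\max_{i,j}\mathbb E|R_{ij}|$. The vector $\alpha=(\pi'-\pi,\,1-\pi',\,\pi-1)^T$ satisfies $\sum_i\alpha_i\mu_i=0$ and $\sum_i|\alpha_i|\le2$. The error before clipping is $w^TG\alpha/w^TGw$. By considering whether $w^TGw\ge D^2/2$, we see that the error after clipping is at most
$$2D^{-2}\big(|w^TG\alpha|+|w^TGw-D^2|\big).$$
By (4),
$$w^TG\alpha=\Big\langle\mu_2-\mu_1,\sum_i\alpha_i\xi_i\Big\rangle+w^TR\alpha,\qquad w^TGw-D^2=2\langle\mu_2-\mu_1,\xi_2-\xi_1\rangle+w^TRw.$$
By (5), the expected error is therefore at most $12\sigma/(D\sqrt N)+16\bar R/D^2$.

For TCPU, the bound $\mathbb E\|\xi_i\|^2\le M/N$ and the Cauchy–Schwarz inequality give $\bar R\le M/N$. This proves (i).

For (ii), note that the inner product of two independent centred feature vectors has second moment at most $\sigma^2M$. Terms belonging to different unordered pairs $\{a,a'\}$, $a\ne a'$, are uncorrelated. Hence
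$$\mathbb ER_{ij}^2\le4\sigma^2M/N^2\qquad\text{for }\{i,j\}\ne\{1,2\}. \tag{6}$$
For the same reason, the part of $R_{12}$ with $a\ne a'$ has second moment at most $2\sigma^2M/N^2$.

The remaining part of $R_{12}$ is $N^{-2}\sum_aY_a$, where the variables $Y_a=\langle\bar\phi_{1a},\bar\phi_{2a}\rangle$ are i.i.d. and $|Y_a|\le4M$. Comparing $\Gamma$ with the product law gives
$$\mathbb E|Y_a|\le\sigma\sqrt M+4\rho M,\qquad \mathbb EY_a^2\le\sigma^2M+16\rho M^2.$$
Consequently
$$\bar R\le\frac{3\sigma\sqrt M+4\rho M}N,\qquad \sqrt{\operatorname{Var}R_{12}}\le\frac{3\sigma\sqrt M}N+\frac{4M\sqrt\rho}{N^{3/2}}. \tag{7}$$
The first inequality proves (ii). ∎

### A.2 Proof of Theorem 2

*Upper bounds.* On $\mathcal C(k,\gamma)$ we have $M=1$, $\sigma^2\le2/k$ and $D^2\ge(1-\pi)^2\gamma^2/k$. Theorem 1 gives the claim.

On $\mathcal S(\gamma)$, let $g=f_+-f_-$ and let $\hat g$ be its unitary Fourier transform. Then
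$$D^2=(1-\pi)^2c_dh^d\int e^{-h^2|z|^2/4}|\hat g(z)|^2\,dz.$$
The integral of $|\hat g|^2$ over $|z|>1/h$ is at most $4B^2h^{2\beta}<\gamma^2/2$. Hence $D^2\ge ch^d\gamma^2$. Also $\operatorname{Var}f(X)\le B\|f\|_2^2\le Bc_dh^d\|f\|_{\mathcal H}^2$. Since $h^{-d}\asymp k$, Theorem 1 again gives the claim.

*Lower bound for $\mathcal C(k,\gamma)$.* Suppose that two mixtures of admissible models have target priors differing by $\Delta$, and that their data laws are within total variation distance $1/2$. Then every estimator, randomised or not, has maximal risk at least $\Delta/4$. We apply this to each term of (3).

For the first term, use independent samples with $p_-=u$ and $p_+=u+g$. The vector $g$ has $\lfloor k/2\rfloor$ entries equal to $2\gamma/k$, as many equal to $-2\gamma/k$, and possibly one zero. Compare $\pi'=0$ with $\pi'=\Delta=\min\{1,1/(4\gamma\sqrt N)\}$. The source laws agree, and the Kullback–Leibler divergence between the target samples is at most $4N\Delta^2\gamma^2\le1/4$. Pinsker's inequality gives the required distance.

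For the other terms, use (2) with $\omega=20\gamma$, and let
$$\mathcal E=\{\gamma^2\le k\|v\|^2\le100\,\omega^2\}.$$
On $\mathcal E$ both mirror shifts belong to $\mathcal C(k,\gamma)$, because $\|p_+-p_-\|\ge\|v\|$.

Before reweighting, $k^2\|v\|^2/\omega^2$ is chi-squared with $k-1$ degrees of freedom. The Chernoff and Markov inequalities bound the probability of $\mathcal E^c$ by $(e/200)^{(k-1)/2}+0.01<0.13$. Moreover $\mathbb E\chi\ge1-\zeta/2$. Both $\zeta$ and $\omega$ can be made as small as we wish by decreasing the constant in $\gamma^2\log k\le c$. Thus $\Pi(\mathcal E)\ge5/6$.

Put $t=\min\{\pi/2,\ r_0k/(2N\omega^2)\}$, so that $r\le r_0$. We make two choices of $r_0$.

* Take $r_0=c_1/\sqrt k$ with $c_1$ small, and use Lemma 2(a).
* If $\rho>0$, take $r_0=\pi\rho/4$ and use Lemma 2(c). The overlap is then at most $2r\le\rho$.

In both cases the distance in Lemma 2 is at most $1/6$. After conditioning $\Pi$ on $\mathcal E$, it is at most $1/2$. The two target priors differ by $2t(1-\pi)/(1-t^2)$. This gives the lower bounds $c\min\{1,\sqrt k/(N\gamma^2)\}$ and $c\min\{1,\rho k/(N\gamma^2)\}$. All the models used satisfy
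$$\sqrt k\,\|p_\pm-u\|\le C\gamma. \tag{8}$$

*Lower bound for $\mathcal S(\gamma)$.* Let $f_0$ be a Gaussian density wide enough that $\|f_0\|_\infty\le B/2$ and $\|f_0\|_{H^\beta}\le B/2$. Let $\varphi$ be a smooth density supported in $(0,1)^d$. Choose $c_2>0$ with $c_2\|\varphi\|_\infty\le\min_{[0,1]^d}f_0$.

Put $n_0=\lfloor c_3\gamma^{-1/\beta}\rfloor$ and divide the unit cube into $k_0=n_0^d\asymp k$ equal cubes. Let $\varphi_j$ be the density $\varphi$ rescaled to cube $j$. Independently for each observation, replace category $j$ by a draw from the density
$$f_0+c_2\Big(\varphi_j-k_0^{-1}\sum_i\varphi_i\Big).$$
This operation preserves $\pi$ and $\pi'$ and cannot increase the overlap. It maps a probability vector $q$ to $f_q=f_0+c_2\sum_j(q_j-1/k_0)\varphi_j$. If all $q_j\le2/k_0$, then $f_q\le B$. Since the $\varphi_j$ have disjoint supports,
$$\|f_q-f_{q'}\|_2=c_2\|\varphi\|_2\sqrt{k_0}\,\|q-q'\|,\qquad \|f_q-f_0\|_{H^\beta}\le Cn_0^\beta\sqrt{k_0}\,\|q-u\|.$$
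The second inequality follows by differentiation for integer $\beta$, and by interpolation between $L^2$ and $H^{\lceil\beta\rceil}$ in general.

Apply the categorical lower bound with $k_0$ categories and separation $\gamma/(c_2\|\varphi\|_2)$. Its hypothesis holds for small $\gamma$. By (8), the transformed models lie in $\mathcal S(\gamma)$ if $c_3$ is small enough. Any estimator for them is a randomised estimator for the categorical models, so the lower bound transfers. ∎

### A.3 Proof of Theorem 3

We argue along an arbitrary sequence of admissible models, which gives uniformity. Write $\rho=\operatorname{ov}(\Gamma)$ and $\gamma_*^2=k\ell^2$. Since $1-\pi'=(1-\pi)/(1+t)$ is bounded below, we have $c\gamma\le\gamma_*\le2$. In this proof and the next, constants may depend on $\varepsilon$. Put
$$\eta=\frac1{\gamma_*\sqrt N}+\frac{\sqrt k}{N\gamma_*^2},$$
which tends to zero. Since $1/N\le2\eta\ell$, we have $\sqrt\rho\,N^{-3/2}\le\eta(\ell^2+\rho/N)$. Lemma 1 and (4)–(7) therefore give
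$$A=\ell^2(1+O_P(\eta)),\qquad A'=t^2\ell^2(1+O_P(\eta)),\qquad H=-t\ell^2+b+O_P\big(\eta(\ell^2+\rho/N)\big). \tag{9}$$
The first two relations prove (i), because $1+t\ge1-\pi$.

For (ii), declare a rise exactly when $H<(1-\delta)|AA'|^{1/2}$. Since $0\le K\le1$ and $\langle p_+,p\rangle\le2/k$, we have
$$-\frac2{kN}\le b\le\frac\rho N\le2(1-\delta)|t|\ell^2.$$
Also $1/(kN)=o(\ell^2)$. If $t<0$, then $H\ge(1-o_P(1))|t|\ell^2$. If $t>0$, then $H\le(1-2\delta+o_P(1))|t|\ell^2$. In both cases the rule is correct with probability tending to one.

For (iii), use Lemma 2(c) with $t=\pi/2$ and $\omega=20\gamma$. Then $r$, $\omega$ and $\zeta$ tend to zero, and so does the total variation distance. Under $\Pi$ we have $k\|v\|^2/\omega^2\to1$ in probability. Hence $\Pi(\mathcal E)\to1$ and $\rho_*=2Nt\|v\|^2=r(1+o_P(1))$. Formula (12) below gives
$$\operatorname{ov}(\Gamma_{r,u})\le r(1+k\|v\|^2)=r(1+o_P(1)).$$
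So, outside an event of vanishing $\Pi$-probability, both mirror shifts belong to the stated family. ∎

### A.4 Proof of Theorem 4

For the lower bounds, take $t=\pi/2$ and $\omega=20\gamma$. In each row $N_*\le k/\gamma^2$, so $N/N_*\to0$ implies $r\to0$. Also $\zeta\to0$ and $\Pi(\mathcal E)\to1$. The leading terms in Lemma 2(a), (b) and (c) are at most constant multiples of
$$N\gamma^2/\sqrt k,\qquad N^{3/2}\gamma^4/k,\qquad N\gamma^2/k.$$
Each tends to zero in the corresponding row.

The upper bounds in the first and third rows follow from Theorem 1. It remains to treat random copying when $N^3\gamma^8/k^2\to\infty$. We keep the notation of A.3. Together with $k\gamma^8\ge1$, the assumption implies
$$N^3\gamma_*^8/k^2\to\infty,\qquad N^2\gamma_*^8/k\to\infty,\qquad N\gamma_*^8\to\infty. \tag{10}$$
In particular $\eta=o(\gamma_*^2)$, and (9) holds.

Write $p_1,p_2,p_3$ for $p_+,p,p'$. Put $v=p_1-p_3$ and $q=\langle p_3,v\rangle$. Under random copying,
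$$\Gamma-p_1p_2^T=r\big(\operatorname{diag}(p_1)-p_1p_1^T\big),$$
so $b=\rho/N=(1+o(1))\,r/N$.

*Pairs.* Let $F=\tilde G_{13}-\tilde G_{33}$ and $F'=\tilde G_{23}-\tilde G_{33}$. By (4)–(6) and $\|p_i\|^2\le2/k$, their standard deviations are $O(k^{-1}N^{-1/2}+k^{-1/2}N^{-1})$. By (10),
$$F=q+o_P(\ell^2),\qquad F'=-tq+o_P(\ell^2).$$

*Triples.* Consider ordered triples of distinct observations taken from samples $i$, $j$ and $l$. Let $W_{ijl}$ be the proportion of these triples in which all three values coincide. Put
$$\begin{aligned}
T_0&=W_{111}-3W_{113}+3W_{133}-W_{333},\\
T_1&=W_{122}-2W_{123}+W_{133}-W_{223}+2W_{233}-W_{333}.
\end{aligned}$$
Under independence, these are unbiased for $\sum_jv_j^3$ and for $\sum_jv_j(p_{2j}-p_{3j})^2=t^2\sum_jv_j^3$.

Copying affects only the triples that contain both members of a source pair. They form a fraction $2/N$ of the triples in $W_{122}$ and a fraction $1/N$ of those in $W_{123}$. Hence
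$$\mathbb ET_0=\sum_jv_j^3,\qquad \mathbb ET_1=t^2\sum_jv_j^3-\frac{2tr}N\sum_jp_{1j}(1-p_{1j})v_j.$$
The last sum equals $q+\ell^2+o(\ell^2)$, since $|\sum_jp_{1j}^2v_j|\le4\ell^2/(k\gamma_*)$.

To bound the variances, regard the source pairs and the target observations as $2N$ independent units. Let $V$ be the count in the numerator of $W_{ijl}$, and let $V^{(a)}$ be that count with unit $a$ deleted. The Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1) gives $\operatorname{Var}V\le\sum_a\mathbb E(V-V^{(a)})^2$.

For an observation in unit $a$, let $Z$ be the number of observations outside the unit that have the same value. Then $V-V^{(a)}$ is at most a constant times the sum, over the observations in the unit, of $Z(Z-1)+ZI_a$. Here $I_a$ indicates that the unit is a pair with equal coordinates.

Put $\lambda=N/k$ and $r_1=r+1/k$, so that $\mathbb EI_a\le2r_1$. Given unit $a$, the variable $Z$ is a sum of independent variables with values in $\{0,1,2\}$. Their means sum to at most $6\lambda$, and their probabilities of equalling $2$ sum to at most $4\lambda r_1$. Thus $\mathbb E(1+z)^Z$ is dominated coefficientwise by $\exp(6\lambda z+4\lambda r_1z^2)$. Reading off the first four factorial moments gives
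$$\mathbb E(V-V^{(a)})^2\le C(\lambda^4+\lambda^2+r\lambda).$$
By (10) it follows that
$$\operatorname{Var}W_{ijl}\le C\Big(\frac1{Nk^4}+\frac1{N^3k^2}+\frac r{N^4k}\Big)=o\big(\ell^4(\ell^2+b)^2\big).$$
Finally, $A'/A=t^2+o_P(\gamma_*^2)$ and $|\sum_jv_j^3|\le2\ell^4/\gamma_*^2$. Therefore $J=T_1-(A'/A)T_0$ satisfies
$$J=-\frac{2tr}N(q+\ell^2)+o_P\big(\ell^2(\ell^2+b)\big). \tag{11}$$

*The rule.* If $|F|>A/2$, declare a rise exactly when $FF'<0$. Otherwise, declare a rise exactly when
$$H\le0\qquad\text{or}\qquad J<-\tfrac18|AA'|^{1/2}H.$$
The following statements hold outside an event of vanishing probability.

In the first branch $|q|\ge\ell^2/3$. So $F$ and $F'$ have the signs of $q$ and $-tq$, and the rule is correct.

In the second branch $q+\ell^2\ge\ell^2/3$, and there are three cases.

* If $t<0$, then (9) and (11) give $H=(1+o(1))(|t|\ell^2+b)>0$ and $J\ge-o(\ell^2H)$. A fall is declared.
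* If $t>0$ and $H\le0$, a rise is declared.
* If $t>0$ and $H>0$, then (9) gives $b\ge t\ell^2/2$ and $H\le2b$. By (11), $J\le-t\ell^2b/2\le-t\ell^2H/4$. A rise is declared. ∎

### A.5 Proof of Lemma 2

The target sample has the same law in every model, so we ignore it. We may assume $\zeta\le1$, and then $\mathbb E\chi\ge1/2$.

We encode the source data by polynomials in $x_1,\dots,x_k,y_1,\dots,y_k$. For a vector $a$ write $a(x)=\sum_ja_jx_j$. Identify a matrix $\Gamma$ with $\sum_{i,j}\Gamma_{ij}x_iy_j$. The coefficients of the polynomial $\Gamma^N$ are then the probabilities of the pairs of count vectors. Let $\|\cdot\|_1$ be the sum of the absolute values of the coefficients; this norm is submultiplicative. It suffices to bound $\|\cdot\|_1$-distances between the relevant polynomials $\mathbb E[\chi\Gamma^N]$, where $\mathbb E$ is the Gaussian expectation.

Let $e_j$ be the standard basis vectors, and put
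$$\psi_j=e_j-u,\qquad S=\operatorname{diag}(u)-uu^T=\frac1k\sum_j\psi_j\psi_j^T.$$
The vector $v$ has covariance $\omega^2S/k$. In the Frobenius norm, $\|S\|_F\le k^{-1/2}$. Also $\|\sum_j\psi_j^{\otimes m}\|_F\le\sqrt k$, since this tensor is an orthogonal projection of $\sum_je_j^{\otimes m}$.

For the rise, where $p_+=u+v$ and $p=u-tv$, define $\Lambda=p_+(x)p(y)+rS$. Expanding the definition of copying gives
$$\Gamma_{r,u}=\Lambda-\frac{rt}{1-r}\,v(x)v(y), \tag{12}$$
$$\Gamma_{r,p_+}=\Lambda+r\sum_jv_j\psi_j(x)\psi_j(y)-r\,v(x)v(y). \tag{13}$$

On the support of the cutoff, all perturbations have entries at most $1/(8k)$ in absolute value. Since $r\le1/4$, every pair law used below is there a probability matrix with entries at least $1/(4k^2)$. Hence Lemma 3, proved in A.6, applies to it.

*Step 1: from the fall to $\Lambda$.* For $s\in[0,1]$, let $(v,v')$ be centred Gaussian with
$$\operatorname{Cov}(v)=\frac{\omega^2}kS,\qquad \operatorname{Cov}(v')=\frac{t^2\omega^2}kS,\qquad \operatorname{Cov}(v,v')=(1-2s)\frac{t\omega^2}kS.$$
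Put
$$\Lambda_s=(u+v)(x)\,(u+v')(y)+srS,\qquad \Psi(s)=\mathbb E[\chi(v)\chi(v')\Lambda_s^N].$$
At $s=0$ we have $v'=tv$, and at $s=1$ we have $v'=-tv$. Since $t\le1/2$, we have $\chi(v)\chi(\pm tv)=\chi(v)$. Thus $\Psi(0)$ corresponds to the fall, and $\Psi(1)=\mathbb E[\chi\Lambda^N]$.

If $V_s$ is centred Gaussian with covariance $\Sigma_s$ and $f$ is smooth with compact support, then
$$\frac d{ds}\mathbb Ef(V_s)=\frac12\sum_{i,j}\frac{d(\Sigma_s)_{ij}}{ds}\,\mathbb E\frac{\partial^2f}{\partial z_i\partial z_j}(V_s).$$
This standard formula follows by Fourier inversion and also holds for singular $\Sigma_s$.

Let $\partial_j$ and $\partial_j'$ be the derivatives in $v$ and $v'$ in the direction $\psi_j$, and let $\mathcal D=k^{-1}\sum_j\partial_j\partial_j'$. Since $2t\omega^2/k=r/N$, we obtain
$$\Psi'(s)=\mathbb E\Big[\Big(\frac\partial{\partial s}-\frac rN\mathcal D\Big)\big(\chi(v)\chi(v')\Lambda_s^N\big)\Big].$$
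Direct differentiation gives
$$\frac\partial{\partial s}\Lambda_s^N=rNS\Lambda_s^{N-1},\qquad \mathcal D\Lambda_s^N=NS\Lambda_s^{N-1}+N(N-1)S(\Lambda_s-srS)\Lambda_s^{N-2},$$
where all products are products of polynomials. The leading terms cancel:
$$\Big(\frac\partial{\partial s}-\frac rN\mathcal D\Big)\Lambda_s^N=(N-1)\,s\,r^2S^2\Lambda_s^{N-2}. \tag{14}$$
Lemma 3 with the tensor $S\otimes S$ bounds the norm of (14) by $Cr^2k/N\le Cr\omega^2$.

The remaining terms of $\Psi'(s)$ contain derivatives of the cutoff. They vanish unless some $|kv_j|$ or $|kv_j'|$ exceeds $\kappa$, an event of probability at most $4ke^{-\kappa^2/(2\omega^2)}$. We have $|\partial_j\chi|\le Ck$, and both $\|\partial_j\Lambda_s^N\|_1$ and $\|\partial_j'\Lambda_s^N\|_1$ are at most $2N$. Because of the factor $r/N$, these terms contribute at most $C\zeta$. Hence
$$\|\Psi(1)-\Psi(0)\|_1\le C(r\omega^2+\zeta). \tag{15}$$

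*Step 2: parts (a) and (c).* For a pair law $\Gamma$, put $\Gamma_s=\Lambda+s(\Gamma-\Lambda)$. Then
$$\Gamma^N-\Lambda^N=N\int_0^1(\Gamma-\Lambda)\Gamma_s^{N-1}\,ds. \tag{16}$$
For independent samples, $\Gamma-\Lambda=-rS$, and Lemma 3 bounds the norm of (16) by $Cr\sqrt k$. For $\Gamma=\Gamma_{r,u}$, formula (12) and Lemma 3 give the bound $Crk\|v\|^2$, whose expectation is at most $Cr\omega^2$. Together with (15), this proves (a) and (c).

*Step 3: part (b).* Insert (13) into (16). As in Step 2, the term $v(x)v(y)$ contributes at most $Cr\omega^2$. For the other term we use Gaussian integration by parts,
$$\mathbb E[v_jf(v)]=\frac{\omega^2}{k^2}\,\mathbb E\,\partial_jf(v).$$
For each $s$, this turns its contribution into
$$\frac{Nr\omega^2}{k^2}\sum_j\psi_j(x)\psi_j(y)\,\mathbb E\Big[(\partial_j\chi)\Gamma_s^{N-1}+(N-1)\chi\,(\partial_j\Gamma_s)\Gamma_s^{N-2}\Big]. \tag{17}$$
Lemma 3 gives $\|\psi_j(x)\psi_j(y)\Gamma_s^{N-1}\|_1\le Ck/N$. So the terms with $\partial_j\chi$ contribute at most $C\zeta$. Next,
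$$\partial_j\Gamma_s=\psi_j(x)\,(p-srv)(y)-\psi_j(y)\,(tp_++srv)(x)+sr\big(\psi_j(x)\psi_j(y)-S\big).$$
The linear forms $(p-srv)(y)$ and $(tp_++srv)(x)$ do not depend on $j$ and have norm at most $2$.

After summing over $j$, we apply Lemma 3 to the tensors $\sum_j\psi_j^{\otimes3}$, $\sum_j\psi_j^{\otimes4}$ and $kS\otimes S$. Each has Frobenius norm at most $\sqrt k$. The rest of (17) therefore has norm at most
$$C\,\frac{N^2r\omega^2}{k^2}\sqrt k\,\Big[\Big(\frac kN\Big)^{3/2}+r\Big(\frac kN\Big)^2\Big]=Cr\omega^2\big(\sqrt N+r\sqrt k\big).$$
Since $r^2k=2tr\omega^2N\le N$, this is at most $Cr\omega^2\sqrt N$. Together with (15), this proves (b). ∎

### A.6 Lemma 3 and its proof

**Lemma 3.** *Let $\Gamma$ be a $k\times k$ probability matrix with entries at least $1/(4k^2)$. Let $T$ be a tensor of order $m=m_1+m_2\le4$ whose sum along each index is zero. Identify $T$ with the polynomial*
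$$\sum T_{i_1\dots i_{m_1}j_1\dots j_{m_2}}\,x_{i_1}\cdots x_{i_{m_1}}\,y_{j_1}\cdots y_{j_{m_2}}.$$
*Then, for every $n\ge0$,*
$$\|T\,\Gamma^n\|_1\le C\Big(\frac k{n+1}\Big)^{m/2}\|T\|_F.$$

*Proof.* Fix an integer $L\ge0$. Let $U_1,\dots,U_{L+m_1}$ and $V_1,\dots,V_{L+m_2}$ be independent and uniform on $\{1,\dots,k\}$. Then
$$T\,u(x)^Lu(y)^L=\mathbb E\Big[k^m\,T_{U_1\dots U_{m_1}V_1\dots V_{m_2}}\prod_ax_{U_a}\prod_ay_{V_a}\Big].$$
By symmetry, we may replace the factor $k^mT_{\dots}$ by its average over all $\binom{L+m_1}{m_1}\binom{L+m_2}{m_2}$ choices of $m_1$ of the $U$'s and $m_2$ of the $V$'s.

The terms of this average are orthogonal, because $T$ sums to zero along each index. Each has second moment $k^m\|T\|_F^2$. The Cauchy–Schwarz inequality therefore gives
$$\|T\,u(x)^Lu(y)^L\|_1\le C\Big(\frac k{L+1}\Big)^{m/2}\|T\|_F.$$

Now write $\Gamma=\frac14u(x)u(y)+\frac34\Gamma'$, where $\Gamma'$ is a probability matrix. By the binomial theorem and submultiplicativity, $\|T\Gamma^n\|_1$ is at most the expectation of the last bound over $L\sim\operatorname{Bin}(n,1/4)$. Finally,
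$$\mathbb E(L+1)^{-2}\le2\,\mathbb E\frac1{(L+1)(L+2)}\le\frac{32}{(n+1)^2}.$$
Since $m\le4$, Jensen's inequality gives $\mathbb E(L+1)^{-m/2}\le C(n+1)^{-m/2}$. ∎
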